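\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A Least-Norm Approach to Sibson's $\alpha$-Mutual Information of Negative Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give elementary proofs of the theorems of Esposito, Vandenbroucque and Gastpar on Sibson's $\alpha$-Mutual Information with $\alpha<0$. Joint laws are assumed to be absolutely continuous with respect to the product of their marginals, which covers the discrete setting of their work. We show that $e^{-I_\alpha}$ is the infimum of an ordinary $L^p$-norm, $p=1+1/|\alpha|$, over the non-negative functions with unit mean in the first variable. One use of H\"older's inequality and one integral give both this formula and the closed form. Non-negativity, monotonicity in the order, data processing and convexity are then read off the formula, with no appeal to the properties of R\'enyi's Divergence. Their functional lower bound follows by integrating a single pointwise inequality.
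\end{abstract}

\begin{IEEEkeywords}
Sibson's Mutual Information, R\'enyi Divergence, Negative Orders, H\"older's Inequality, Bayesian Risk
\end{IEEEkeywords}

\section{Introduction}
Sibson's $\alpha$-Mutual Information \cite{sibson,verdu} measures how far a joint law is from the product laws with the same first marginal. Its positive orders control the generalization error of learning algorithms \cite{gen}, and its order $+\infty$ is Maximal Leakage \cite{leakage}. Esposito, Vandenbroucque and Gastpar \cite{source} introduced the negative orders and proved four theorems: a closed form, its limit at $-\infty$, a list of properties, and a functional lower bound. Their proofs rest on three facts about R\'enyi's Divergence of negative order and on the reverse H\"older and reverse Minkowski inequalities.

In this note we prove all four theorems, under the same numbering, without those five ingredients. The starting point is that a negative $\alpha$ determines a pair of ordinary conjugate exponents, $(\alpha-1)/\alpha$ and $1-\alpha$. The optimization that defines $I_\alpha$ is therefore a least-norm problem. Its dual is another least-norm problem, whose feasible set depends neither on $\alpha$ nor on the channel. A single function solves both problems, and the properties of $I_\alpha$ are immediate from the dual. The functional bound has a separate proof in one step.

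The dual formula is the negative-order counterpart of Arimoto's reverse-channel formula for positive orders \cite{arimoto}. That formula was reproved with H\"older's inequality in \cite{kamatsuka}, and a functional version is \cite[Thm.~5.4]{survey}. We are not aware of an earlier statement for $\alpha<0$. Pairing an unbiased function with a likelihood ratio through H\"older's inequality is an idea from estimation theory \cite{barankin}.

\section{Background and definitions}
For a measurable $g\geq0$ and $\gamma\neq0$ we write
\begin{equation}
\|g\|_{L^\gamma(\nu)}=\left(\int g^\gamma d\nu\right)^{1/\gamma}.
\end{equation}
We use $0^\gamma=\infty$ and $\infty^\gamma=0$ for $\gamma<0$, and $0\cdot\infty=0$. The symbol $\|\cdot\|_\gamma$ always refers to the joint law of the pair under discussion. Beyond basic integration theory, we need only Jensen's inequality and H\"older's inequality with exponents larger than $1$.

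\subsection{Sibson's $\alpha$-Mutual Information}
Random variables take values in standard Borel spaces. Throughout, every pair $(X,Y)$ to which $I_\alpha$ is applied is assumed to satisfy
\begin{equation}\label{ac}
\Pm_{XY}\ll\mu:=\Pm_X\Pm_Y .
\end{equation}
This is automatic for discrete variables, the setting of \cite{source}. Let $r=d\Pm_{XY}/d\mu$. After a change on a null set, $r$ is finite and $\E_{\Pm_X}[r(X,y)]=1$ for every $y$. For $\alpha<1$, $\alpha\neq0$, put
\begin{equation}\label{bS}
b(y)=\|r(\cdot,y)\|_{L^\alpha(\Pm_X)},\qquad S_\alpha=\E_{\Pm_Y}[b(Y)].
\end{equation}
Jensen's inequality gives $0\leq b\leq1$. For $0<\alpha<1$, Sibson's measure is known to equal $\frac{\alpha}{\alpha-1}\log S_\alpha$ \cite{sibson,verdu}. We use this only to express Corollary~\ref{cor:f} in terms of $I_\alpha$ in that range.

\subsection{R\'enyi's $\alpha$-Divergence of Negative Order}
For $\alpha<0$ set
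\begin{equation}
p=\frac{\alpha-1}{\alpha}>1,\quad q=1-\alpha>1,\quad\text{so that}\quad\frac1p+\frac1q=1 .
\end{equation}
If $\Pm,\mathcal{R}$ have densities $u,v$ with respect to a measure $\nu$, then by definition \cite{vEH}
\begin{equation}
D_\alpha(\Pm\|\mathcal{R})=\frac1{\alpha-1}\log\int u^\alpha v^{1-\alpha}d\nu .
\end{equation}
The integrand is $u\,(v/u)^q$ where $u>0$, and is infinite where $u=0<v$. Thus the definition can be rewritten as
\begin{equation}\label{normD}
-D_\alpha(\Pm\|\mathcal{R})=\log\left\|d\mathcal{R}/d\Pm\right\|_{L^q(\Pm)},
\end{equation}
where the norm is read as $\infty$ if $\mathcal{R}\not\ll\Pm$. This is the usual skew symmetry \cite{vEH}.

\section{Definition}
\begin{definition}[{\cite{source}}]
For $\alpha<0$,
\begin{equation}\label{def}
I_\alpha(X,Y)=-\max_{\Q_Y}D_\alpha(\Pm_{XY}\|\Pm_X\Q_Y).
\end{equation}
\end{definition}
Write $L_\Q=d(\Pm_X\Q_Y)/d\Pm_{XY}$. By \eqref{normD}, $e^{I_\alpha}$ is the least value of $\|L_\Q\|_q$. The dual problem ranges over the following set.

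\begin{definition}
$\Hs(X,Y)$ is the set of measurable functions $h:\mathcal{X}\times\mathcal{Y}\to[0,\infty]$ with $\E_{\Pm_X}[h(X,y)]=1$ for every $y$.
\end{definition}

\begin{theorem}\label{thm:closed}
Assume \eqref{ac} and let $\alpha<0$. The maximum in \eqref{def} is attained, and
\begin{equation}\label{closed}
I_\alpha(X,Y)=-\frac{\alpha}{\alpha-1}\log\E_{\Pm_Y}\!\left[\E_{\Pm_X}^{1/\alpha}[r^\alpha]\right]\in[0,\infty].
\end{equation}
Moreover,
\begin{equation}\label{least}
e^{-I_\alpha(X,Y)}=\inf_{h\in\Hs(X,Y)}\|h\|_p .
\end{equation}
\end{theorem}
\begin{proof}
Write $S=S_\alpha$. We must show that $\min_\Q\|L_\Q\|_q=S^{-1/p}$ and $\inf_h\|h\|_p=S^{1/p}$. If $h\in\Hs(X,Y)$ and $\|L_\Q\|_q<\infty$, H\"older's inequality gives
\begin{equation}\label{holder}
1=\E_{\Pm_X\Q_Y}[h]=\E_{\Pm_{XY}}[hL_\Q]\leq\|h\|_p\|L_\Q\|_q .
\end{equation}
Suppose first that $b>0$ everywhere, and take
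\begin{equation}
h^\star=(r/b)^\alpha,\qquad d\Q_Y^\star=(b/S)\,d\Pm_Y .
\end{equation}
Then $h^\star\in\Hs(X,Y)$ by the definition of $b$. Both $(h^\star)^p$ and $(SL_{\Q^\star})^q$ equal $(b/r)^q$, and
\begin{equation}\label{integral}
\E_{\Pm_{XY}}[(b/r)^q]=\E_\mu[b\,h^\star]=S .
\end{equation}
Hence $\|h^\star\|_p=S^{1/p}$ and $\|L_{\Q^\star}\|_q=S^{-1/p}$. The product is $1$, so by \eqref{holder} both are minimizers.

Now allow $b$ to vanish. If $S>0$, the value of $\|L_{\Q^\star}\|_q$ is unchanged, because $\Q_Y^\star$ lives on $\{b>0\}$, where $r>0$ $\mu$-a.e. In place of $h^\star$ use the function $h_\varepsilon$ built in the same way from $r+\varepsilon$ and $b_\varepsilon(y)=\|r(\cdot,y)+\varepsilon\|_{L^\alpha(\Pm_X)}\in[\varepsilon,1+\varepsilon]$. As $\varepsilon\downarrow0$ we have $b_\varepsilon\downarrow b$, so
\begin{equation}
\|h_\varepsilon\|_p^p\leq\E_\mu[(r+\varepsilon)h_\varepsilon^p]=\E_{\Pm_Y}[b_\varepsilon]\to S .
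\end{equation}
Again \eqref{holder} gives both claims. When $S=0$, it shows that $\|L_\Q\|_q=\infty$ for every $\Q_Y$.
\end{proof}

\begin{remark}
The law $\Q_Y^\star$ is Sibson's optimizer, as in \cite{source}. The conditional law $h^\star(x,y)\Pm_X(dx)$ has the form of Arimoto's optimal reverse channel \cite{arimoto,kamatsuka}. By \eqref{normD}, $pI_\alpha$ is also the R\'enyi umlaut information of order $q$ defined in \cite[Def.~4]{umlaut}.
\end{remark}

The passage to $\alpha=-\infty$ is the one in \cite{source}.

\begin{theorem}\label{thm:limit}
Under \eqref{ac}, as $\alpha\to-\infty$, $I_\alpha(X,Y)$ tends to
\begin{equation}
I_{-\infty}(X,Y)=-\log\E_{\Pm_Y}\Big[\essinf_{\Pm_X}r(\cdot,Y)\Big].
\end{equation}
For discrete variables this equals
\begin{equation}\label{mcl}
-\log\sum_y\ \inf_{x:\Pm_X(x)>0}\Pm_{Y|X=x}(y).
\end{equation}
\end{theorem}
\begin{proof}
The quantity $1/b(y)$ is the $L^{|\alpha|}(\Pm_X)$-norm of $1/r(\cdot,y)$, so it tends to the $L^\infty(\Pm_X)$-norm. Since $b\leq1$ and $p\to1$, bounded convergence in \eqref{closed} concludes the proof.
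\end{proof}
Expression \eqref{mcl} is the Maximal-Cost Leakage $\mathcal{L}^c(X\!\to\!Y)$ of \cite[Thm.~15]{leakage}.

\section{Properties}
We now read the properties of $I_\alpha$ off \eqref{least}.

\begin{theorem}\label{thm:prop}
Let $\alpha<0$, and assume \eqref{ac} for each pair involved. Then:
\begin{enumerate}
\item $I_\alpha(X,Y)\geq0$, and it vanishes exactly when $X$ and $Y$ are independent;
\item $I_\alpha(X,Y)$ and $I_\alpha(Y,X)$ can differ;
\item $I_{\alpha_1}(X,Y)\leq I_{\alpha_2}(X,Y)$ whenever $\alpha_2<\alpha_1<0$;
\item $I_\alpha(X,Y)\leq I_{-\infty}(X,Y)$;
\item for a Markov chain $X-Y-Z$,
\[I_\alpha(X,Z)\leq\min\{I_\alpha(X,Y),I_\alpha(Y,Z)\};\]
\item for fixed $\Pm_X$, $e^{-pI_\alpha(X,Y)}$ is concave and $I_\alpha(X,Y)$ is convex in $\Pm_{Y|X}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1): The choice $h=1$ gives $I_\alpha\geq0$. Under independence $\|h\|_p\geq\E_\mu[h]=1$ for all $h\in\Hs(X,Y)$, so $I_\alpha=0$. Conversely, if $I_\alpha=0$ then $h=1$ is a minimizer. For measurable sets $A,B$ and $|t|\leq1$, the function
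\[h_t(x,y)=1+t\,(\one_A(x)-\Pm_X(A))\one_B(y)\]
lies in $\Hs(X,Y)$. The derivative of $\|h_t\|_p^p$ at $t=0$ must vanish, which says that $\Pm_{XY}(A\times B)=\Pm_X(A)\Pm_Y(B)$.

2): See Example~\ref{ex}.

3), 4): The set $\Hs(X,Y)$ does not depend on $\alpha$, while $p=1+1/|\alpha|$, and with it $\|h\|_p$, is non-increasing in $|\alpha|$. This is 3), and letting $\alpha_2\to-\infty$ gives 4).

5): Given $h\in\Hs(X,Z)$, define
\begin{align*}
h_1(x,y)&=\int h(x,z)\,\Pm_{Z|Y=y}(dz),\\
h_2(y,z)&=\int h(x,z)\,\Pm_{X|Y=y}(dx).
\end{align*}
Integrating out the first variable shows that $h_1\in\Hs(X,Y)$ and $h_2\in\Hs(Y,Z)$. By the Markov property, $h_1(X,Y)$ and $h_2(Y,Z)$ are the conditional expectations of $h(X,Z)$ given $(X,Y)$ and given $(Y,Z)$. By Jensen's inequality neither has a larger $L^p$-norm than $h(X,Z)$. Take the infimum over $h$.

6): We have $e^{-pI_\alpha}=\inf_h\E_{\Pm_{XY}}[h^p]$, and $\Hs(X,Y)$ does not depend on $\Pm_{Y|X}$. An infimum of affine functions is concave, and $-\frac1p\log$ of a non-negative concave function is convex.
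\end{proof}

\begin{example}\label{ex}
Send a uniform bit $X$ through an erasure channel with erasure probability $\delta\in(0,1)$. Then $b=1$ at the erasure symbol and $b=0$ at the other two outputs, so $I_\alpha(X,Y)=\frac1p\log\frac1\delta$. In the opposite direction, each value of $X$ rules out a value of $Y$ of positive probability. Hence $b\equiv0$ and $I_\alpha(Y,X)=\infty$. These values correct those in \cite[Example~2]{source}, which correspond to reading $0^\alpha$ as $0$.
\end{example}

\section{Bound}
The proof in \cite{source} applies the reverse H\"older inequality in $x$ and then in $y$. Both variables can be handled at once by the following rearrangement of the weighted AM--GM inequality.

\begin{lemma}\label{lem}
For $c,d,U\geq0$ and $V,s,t>0$,
\begin{equation}\label{scalar}
U^{1+c}V^{-c}s^{1+d}t^{-d}\geq(1+c+d)\,Us-c\,Vs-d\,Ut .
\end{equation}
\end{lemma}
\begin{proof}
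The case $U=0$ is clear. Otherwise divide by $Us$ and use $e^u\geq1+u$ and $\log u\geq1-1/u$:
\[(U/V)^c(s/t)^d\geq1+c\,(1-V/U)+d\,(1-t/s).\qedhere\]
\end{proof}

\begin{theorem}\label{thm:bound}
Assume \eqref{ac}. Let $\alpha,\alpha'<1$ be non-zero, and let $\frac1\alpha+\frac1\beta=\frac1{\alpha'}+\frac1{\beta'}=1$. For a measurable $f:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$ put $a(y)=\|f(\cdot,y)\|_{L^\beta(\Pm_X)}$, and let $b$ be as in \eqref{bS}. Then
\begin{equation}\label{bound}
\E_{\Pm_{XY}}[f]\geq\|a\|_{L^{\beta'}(\Pm_Y)}\,\|b\|_{L^{\alpha'}(\Pm_Y)} .
\end{equation}
\end{theorem}
\begin{proof}
Call the two factors $A$ and $B$. We prove $\E_\mu[fr]\geq AB$ for arbitrary finite measurable $f,r\geq0$. This claim is symmetric in $(f,\beta,\beta')$ and $(r,\alpha,\alpha')$, so we may assume $\alpha<0$. Let $\gamma$ be the negative one of $\alpha',\beta'$, and put $c=-1/\alpha$ and $d=-1/\gamma$.

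Suppose first that $a$ and $b$ are bounded away from $0$ and $\infty$. Set
\begin{gather*}
U=(f/a)^\beta,\qquad V=(r/b)^\alpha,\\
\{s,t\}=\{(a/A)^{\beta'},\,(b/B)^{\alpha'}\},
\end{gather*}
where $t$ is the function with exponent $\gamma$. For each $y$, both $U$ and $V$ have $\Pm_X$-integral $1$. The functions $s,t$ depend only on $y$ and have $\Pm_Y$-integral $1$. Thus $Us$, $Vs$ and $Ut$ all have $\mu$-integral $1$. The left side of \eqref{scalar} is exactly $fr/(AB)$, so integration gives
\begin{equation}
\frac{\E_\mu[fr]}{AB}\geq(1+c+d)-c-d=1 .
\end{equation}

It remains to truncate. We may assume $A,B>0$ and $\E_\mu[fr]<\infty$. The function $b$ is finite, since $r$ is finite and $\alpha<0$. Where $r>0$, \eqref{scalar} with $U=f^\beta$, $V=r^\alpha$ and $s=t=1$ reads $(1+c)f^\beta\leq fr+cr^\alpha$. Hence $a$ is finite a.e.\ on $\{b>0\}$, and the sets $F_n=\{y:a(y),b(y)\in[1/n,n]\}$ increase to $\{a>0,\,b>0\}$ up to a null set.

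Of $a$ and $b$, the one with outer exponent $\gamma$ is positive a.e., because its norm is positive. Restricting $\Pm_Y$ to $F_n$ can only increase that norm. The other function then vanishes a.e.\ outside $\bigcup_nF_n$, so its restricted norm increases to its full norm. In particular $\Pm_Y(F_n)>0$ for large $n$. The first case never used that $\Pm_Y$ has mass $1$, so it applies to the restriction of $\Pm_Y$ to $F_n$. Let $n\to\infty$.
\end{proof}

\begin{remark}
Lemma~\ref{lem} is classical in substance \cite{hlp}. Its integrated form is the non-negativity of a three-variable R\'enyi divergence with one positive weight, of the kind studied in \cite{farooq}. What we add is the choice of the three densities $Us$, $Vs$ and $Ut$.
\end{remark}

\begin{corollary}\label{cor:f}
In the setting of Theorem~\ref{thm:bound}, with $\beta=\alpha/(\alpha-1)$,
\begin{equation}\label{corf}
\E_{\Pm_{XY}}[f]\geq\exp\left(\frac{\alpha-1}{|\alpha|}I_\alpha(X,Y)\right)\essinf_{\Pm_Y}a .
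\end{equation}
In particular, for $\alpha<0$ and an event $E$ with sections $E_y=\{x:(x,y)\in E\}$,
\begin{equation}\label{core}
\Pm_{XY}(E)\geq e^{-pI_\alpha(X,Y)}\essinf_{\Pm_Y}\Pm_X(E_y)^p .
\end{equation}
The last bound also holds for $\alpha=-\infty$ and $p=1$.
\end{corollary}
\begin{proof}
In \eqref{bound} the first factor is at least $\essinf a$. The second tends to $S_\alpha$ as $\alpha'\uparrow1$, since $b\leq1$, and $S_\alpha$ is the exponential in \eqref{corf}. For \eqref{core} take $f=\one_E$, and use Theorem~\ref{thm:limit} for the endpoint.
\end{proof}

\section{Bayesian Risk}
The estimation bounds of \cite{source} follow directly. Let a parameter $W$ be estimated by $\hat W=\phi(X)$, let $\ell$ be a finite non-negative loss, and put $L_W(\rho)=\sup_{\hat w}\Pm_W(\ell(W,\hat w)\leq\rho)$.

\begin{corollary}
Assume $\Pm_{WX}\ll\Pm_W\Pm_X$. For $\alpha<0$ and $\rho>0$,
\begin{align}
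\E[\ell(W,\hat W)]&\geq e^{-pI_\alpha(W,X)}\essinf_{\hat w\sim\Pm_{\hat W}}\E_{\Pm_W}^{p}\!\left[\ell(W,\hat w)^{1/p}\right]\\
&\geq\rho\,e^{-pI_\alpha(W,X)}\,(1-L_W(\rho))^p .
\end{align}
\end{corollary}
\begin{proof}
Apply \eqref{corf} to the pair $(W,X)$ with $f(w,x)=\ell(w,\phi(x))$, and then use $\ell\geq\rho\,\one_{\{\ell>\rho\}}$.
\end{proof}

\section{Conclusion}
Under absolute continuity, the four theorems of \cite{source} reduce to the pairing \eqref{holder}, the integral \eqref{integral} and the scalar inequality \eqref{scalar}. Table~\ref{tab} lists what these replace. The proofs also cover vanishing probabilities and non-discrete alphabets.

The simplification is one of prerequisites and of the development as a whole, and it does not shorten every statement taken alone. Sibson's direct computation of the closed form is about as long as our proof of Theorem~\ref{thm:closed}. Ours, however, also yields \eqref{least}, which replaces the four outside results behind Theorem~\ref{thm:prop}. Likewise, a reader who grants the reverse H\"older inequality will find the original proof of Theorem~\ref{thm:bound} shorter, whereas ours starts from $e^u\geq1+u$ and integrates once.

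\begin{table}[!ht]
\caption{Ingredients of the two sets of proofs}
\label{tab}
\centering
\begin{tabular}{p{1.9cm}p{2.8cm}p{2.6cm}}
\toprule
Statement & In \cite{source} & Here\\
\midrule
Closed form & Jensen for a negative power & ordinary H\"older, which also gives \eqref{least}\\
Non-negativity & sign of $D_\alpha$ and its equality case & $h=1$ and its perturbations\\
Monotonicity & monotonicity of $D_\alpha$ & $\|h\|_p$ grows with $p$\\
Data processing & data processing for $D_\alpha$ & averaging $h$\\
Concavity & reverse Minkowski & infimum of affine maps\\
Functional bound & reverse H\"older, twice & \eqref{scalar}, integrated once\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
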